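# A SHARP SAMPLE SIZE THRESHOLD FOR THE REGULARITY OF REDESCENDING *M*-ESTIMATES WITH ROCKE-TYPE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redescending $M$-estimate of multivariate location and scatter is a critical point of a nonconvex objective function. Kent and Tyler (2001) gave conditions under which the population objective has at most two critical points. We determine the sample size $n$ needed for the sample objective to share this property, when the dimension $p$ is large and the weight function is a bump of width of order $\sqrt p$ around $p$, as proposed by Rocke. The observations are affine images of vectors with i.i.d. symmetric components having a bounded density and sixteen moments. We assume that $n$ is at least of order $p^{3/2}$ and that the prescribed tuning constant is large enough for critical points to exist. There is then a sharp, explicit threshold of order $p^{3/2}$. Above it, with probability tending to one, there are exactly two critical points, a local minimum and a saddlepoint. Below it there are exponentially many strict local minima. For normal data we find the exact exponential growth rate, in probability, of the number of critical points.

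## 1. Introduction and summary

Constrained $M$-estimates of location and scatter [Kent and Tyler (1996)] are based on the objective function

$$L_n(\mu,\Sigma)=c\,\operatorname{ave}\rho(S_i)+\tfrac12\log\det\Sigma,\qquad S_i=(x_i-\mu)^T\Sigma^{-1}(x_i-\mu).\tag{1.1}$$

Here $x_1,\dots,x_n\in\mathbb R^p$, "ave" is the average over $i$, $c>0$ is a tuning constant, and $\rho$ increases from $0$ to $1$. With $u=2\rho'$, the critical points of $L_n$ are the solutions of the redescending $M$-estimating equations

$$\operatorname{ave}v_i(x_i-\mu)=0,\qquad \Sigma=\operatorname{ave}v_i(x_i-\mu)(x_i-\mu)^T,\qquad v_i=c\,u(S_i).\tag{1.2}$$

These equations are solved by local iteration, so it matters how many solutions they have.

Kent and Tyler (2001) studied this question for populations. In the situation they called *regular*, the objective function at a unimodal elliptical distribution has no critical point for small $c$, and has one local minimum and one saddlepoint for large $c$. For samples they noted only that nondegenerate critical points persist on a compact set of parameters when $p$ is fixed and $n\to\infty$. This leaves open how large the sample must be, what happens in the rest of the parameter space, and what replaces regularity when the sample is too small.

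In high dimensions the answer depends on the weight function. For normal data the squared distances have mean $p$ and standard deviation $\sqrt{2p}$. Rocke (1996) showed that rescaling a fixed $\rho$ gives estimates which fail to reject distant outliers, and proposed weights concentrated near $p$. The version of Maronna, Martin and Yohai (2006) has, to first order, the form

$$c\,u(s)=W\Big(\frac{s-p}{\sqrt{2p}}\Big)\tag{1.3}$$

with $W(y)\propto(1-y^2/k^2)_+$. Maronna and Yohai (2017) recommend the $S$-estimate with these weights for $p\ge15$.

This paper answers the three questions for weights of the form (1.3). We take data with i.i.d. symmetric components, under the conditions of Section 2, and let $p\to\infty$ with $n$ at least of order $p^{3/2}$. Provided $c$ is large enough for solutions to exist, regularity is governed by the sample size

$$n^*=c\,p^2\sup_s\{-u'(s)\}=\frac{p^{3/2}}{\sqrt2}\,\sup_y\{-W'(y)\}.\tag{1.4}$$

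If $\lim n/n^*>1$, then with probability tending to one (1.2) has exactly two solutions in the whole parameter space. If $\lim n/n^*<1$, then $L_n$ has exponentially many strict local minima, although the data contain no outliers. In the second case, for normal data, we obtain the limit in probability of $n^{-1}\log(\text{number of solutions})$.

The threshold is far below the number $d=p(p+3)/2$ of parameters. By comparison, the uniform convergence theory of Mei, Bai and Montanari (2018) transfers critical points from population to sample when $n$ is at least of order $d\log d$. For nonconvex regression with $n$ proportional to $d$, Maillard, Ben Arous and Biroli (2020) and Montanari and Saeed (2026) study the *expected* number of critical points or local minima by the Kac–Rice formula. The latter paper gives sufficient conditions for the growth rate to vanish and conjectures the location of the transition. In the present problem the transition can be located exactly, and the count holds for the sample itself.

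The proofs reduce (1.2) to $n$ nearly separate scalar equations, each describing the effect of an observation on its own distance. Corrections of this kind are due to El Karoui, Bean, Bickel, Lim and Yu (2013) for convex regression, and to Couillet, Pascal and Silverstein (2015) for monotone $M$-estimates of scatter. In those settings the scalar equation has a unique solution. Here it can have three, much as in the mean field theory of pinning [Fisher (1985)].

Section 2 states the theorems. Section 3 carries out the reduction, uniformly over all weights. Section 4 establishes the threshold, and Section 5 the growth rate.

## 2. The main threshold theorems

We let $p\to\infty$ under the following conditions.

1. The observations are i.i.d. copies of $\mu_0+A_0\mathbf X$, with $A_0$ nonsingular. The components of $\mathbf X$ are independent copies of a fixed variable $X$ with a bounded symmetric density, $EX^2=1$ and $EX^{16}<\infty$.

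2. Equation (1.3) holds for a fixed continuous $W\ge0$ which vanishes outside $[y_-,y_+]$ and is continuously differentiable on that interval. There are points $y_-<y_0<y_*\le y_+$ such that $W'>0$ on $(y_-,y_0)$, $W'(y_0)=0$, and $W'$ is strictly decreasing on $[y_0,y_*]$ and strictly increasing on $[y_*,y_+]$.

3. $p^2/(n\sqrt{2p})\to a\in[0,\infty)$.

Condition 2 allows $y_*=y_+$, so it includes the truncated parabola above. Since $c=\sqrt{p/2}\int W$, the height of $W$ acts as the tuning constant. Put $\Lambda=\sup(-W')$, so that $n^*/n\to a\Lambda$.

By affine equivariance we take $\mu_0=0$ and $A_0=I$. The variables $z_i=(|x_i|^2-p)/\sqrt{2p}$ converge in law to $Z\sim N(0,\sigma^2)$, where $\sigma^2=(EX^4-1)/2>0$. Write $\phi$ for the density of $Z$.

For real $s$, let $\mathcal W(s)$ be the set of solutions $w$ of

$$w=W(s-aw).\tag{2.1}$$

It has one element if $a\Lambda\le1$, and between one and three otherwise. Let $w_+(s)$ be its largest element, and put

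$$m(t)=E\,w_+(Z+t),\qquad m^*=\max_t m(t).$$

A saddlepoint means a critical point which is neither a local minimum nor a local maximum.

**THEOREM 2.1.** *Under conditions 1–3, the following statements hold with probability tending to one.*

(a) *If $m^*<1$, then $L_n$ has no critical point.*

(b) *If $m^*>1$ and $a\Lambda<1$, then $L_n$ has exactly two critical points, a strict local minimum and a saddlepoint. The equation $m(t)=1$ has two solutions $t_-<t_+$, and the weights at these critical points satisfy $\operatorname{ave}\{v_i-w_+(z_i+t)\}^2\to0$ with $t=t_-$ and $t=t_+$, respectively.*

(c) *If $m^*>1$ and $a\Lambda>1$, then $L_n$ has at least $e^{\gamma n}$ strict local minima, where $\gamma>0$ depends only on $W$, $a$ and $\sigma$.*

**THEOREM 2.2.** *Under conditions 1–3, suppose that the data are normal, $m^*>1$ and $a\Lambda>1$. Then the number $\mathcal N_n$ of critical points of $L_n$ satisfies*

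$$\frac1n\log\mathcal N_n\ \longrightarrow\ \Xi:=\sup_{t}\ \inf_{\beta}\ E\log\sum_{w\in\mathcal W(Z+t)}e^{\beta(w-1)}\tag{2.2}$$

*in probability, where $t$ and $\beta$ range over $\mathbb R$.*

**COMMENTS.** 1. *The mechanism.* Giving an observation weight $w$ lowers its own squared distance by about $wp^2/n$, which is $aw$ on the scale of (1.3). When $a\Lambda>1$, an observation near the rejection point can be accepted because it has a large weight, or rejected because it has a small one. A positive fraction of the sample is in this position. The value of $n^*$ does not depend on the law of $X$.

2. *An example.* Take normal data and $W(y)=1.5(1-y^2/4)_+$. Then $n^*\approx1.06\,p^{3/2}$, and the transition is at $a=2/3$. To check that $m^*>1$, note that $W(s-ah)>h$ implies $w_+(s)>h$, and that $P(|Z+b|<r)\ge e^{-b^2/2}P(|Z|<r)$. Integrating over $0<h<1.5$ with $t=0.75a$ gives
$$m^*\ge e^{-9a^2/32}EW(Z)\ge1.154\,e^{-9a^2/32}.$$
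This exceeds 1 for $0\le a\le0.7$, a range which contains the transition.

3. *Accuracy.* For $a>0$, Lemmas 3.1 and 3.2(a) show that every solution has $\|\Sigma-I\|_F^2=(p^2/n)\{\operatorname{ave}v_i^2+o(1)\}$. Thus the local minimum in (b) has efficiency $1/E\,w_+(Z+t_-)^2$ relative to the sample covariance matrix, under squared Frobenius loss. Two typical minima from the construction in (c) disagree on a positive fraction of the weights. Their distance is therefore of order $p/\sqrt n$, the same as the sampling error.

4. *Scope.* The theorems count critical points of (1.1) for a given $c$. They do not count constrained solutions on the boundary $\operatorname{ave}\rho(S_i)=\varepsilon$, such as $S$-estimates, where the multiplier depends on the data. The boundary cases $m^*=1$ and $a\Lambda=1$ in (b) and (c) are not treated, nor is the range $n=o(p^{3/2})$.

## 3. Mahalanobis distances under arbitrary weights

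For $h\in\mathbb R^n$ write $\bar h=\operatorname{ave}h_i$ and $\|h\|^2=\operatorname{ave}h_i^2$. For matrices, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Scalar functions act on vectors componentwise. The letter $C$ denotes constants not depending on $n$ or $p$. Estimates involving the data are asserted on events of probability tending to one, on which each $o(1)$ is bounded by a deterministic null sequence.

Put $\tilde x_i=(x_i^T,1)^T$ and $\xi_i=\tilde x_i\tilde x_i^T-I$. The moment inequalities of Whittle (1960) for linear and quadratic forms give, for every fixed matrix $H$,

$$E\langle H,\xi_1\rangle^8\le C\|H\|_F^8.\tag{3.1}$$

In particular $Ez_1^8\le C$, and we may assume $\|z\|\le C$. Define

$$\mathcal Ah=\operatorname{ave}h_i\xi_i,\qquad(\mathcal TH)_i=\frac{\langle H,\xi_i\rangle}{\sqrt{2p}},\qquad M_h=\operatorname{ave}h_i\tilde x_i\tilde x_i^T=\bar hI+\mathcal Ah.$$

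Note that $\mathcal TI=z$. With $B=\max W$ and $K=\max(|y_-|,|y_+|)$, let

$$\mathcal V=\{v\in[0,B]^n:\ |\bar v-1|\le BK\sqrt{2/p}\}.$$

**LEMMA 3.1.** *We have $\|\mathcal{TA}-aI\|_{op}=o(1)$. Consequently, for all $h$ and $H$,*

$$\|\mathcal Ah\|_F^2=\sqrt{2p}\,\{a+o(1)\}\|h\|^2,\qquad\|\mathcal TH\|^2\le\frac{a+o(1)}{\sqrt{2p}}\|H\|_F^2.\tag{3.2}$$

**LEMMA 3.2.** (a) *For all $v\in\mathcal V$, $C^{-1}I\le M_v\le CI$.*

(b) *For each $\delta>0$ there is a constant $k_\delta$ such that, for all $v\in\mathcal V$, at most $k_\delta$ eigenvalues of $M_v-I$ exceed $\delta$ in modulus.*

(c) *Let $(x_i,f_i)$ be i.i.d., with $f_i\in[0,B]$ and $Ef_1\to1$. Suppose that the law of $f_i$ given $x_i$ depends only on $z_i$. If $\delta_p\to0$, then $\|M_v-I\|_{op}=o(1)$ uniformly over $v\in\mathcal V$ with $\|v-f\|\le\delta_p$.*

For $v\in\mathcal V$ define $g(v)$ and the remainder $e(v)$ by

$$g(v)=\mathcal T(M_v^{-1})=z-av+e(v).$$

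**PROPOSITION 3.1.** *Uniformly over $v,v^\circ\in\mathcal V$, with $h=v-v^\circ$,*

$$\|e(v)\|=o(1),\tag{3.3}$$

$$\|e(v)-e(v^\circ)\|\le C\{\|M_v-I\|_{op}+\|M_{v^\circ}-I\|_{op}+o(1)\}\|h\|+C|\bar h|.\tag{3.4}$$

Before giving the proofs, we rewrite (1.2). Let $\Phi(y)=y+aW(y)$. The critical points of $L_n$ correspond one to one, through $y_i=(S_i-p)/\sqrt{2p}$, to the solutions $(y,t)\in\mathbb R^{n+1}$ of

$$\Phi(y)=z+t\mathbf 1+e(v),\qquad v=W(y),\tag{3.5}$$

$$\operatorname{ave}v_i(1+\sqrt{2/p}\,y_i)=1.\tag{3.6}$$

To see this, let $\mu$ and $\Sigma$ be computed from weights $v$ by the first two equations in (1.2). Then $\operatorname{ave}v_iS_i=p$, which is (3.6). When $v=W(y)$, (3.6) forces $v\in\mathcal V$. Block inversion gives $\tilde x_i^TM_v^{-1}\tilde x_i=S_i+1/\bar v$. Hence the standardized distances differ from $g(v)$ by a multiple of $\mathbf 1$, which is (3.5).

Conversely, given a solution $(y,t)$, the standardized distances computed from $v=W(y)$ differ from $y$ by a multiple of $\mathbf 1$. Both vectors satisfy (3.6) with the same $v$, so they are equal.

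**PROOF OF LEMMA 3.1.** We have $\mathcal{TA}=G/(n\sqrt{2p})$, where $G_{ij}=\langle\xi_i,\xi_j\rangle$. For spherical data, a sharper bound on this Gram matrix appears in Bandeira, Maillard, Mendelson and Paquette (2024). We use the decoupling method of Vershynin (2012), together with his Theorem 5.48: if $b_1,\dots,b_N$ are i.i.d. vectors with second moment matrix $\Omega$, then

$$E\Big\|\frac1N\sum b_ib_i^T-\Omega\Big\|_{op}\le\max(\|\Omega\|_{op}^{1/2}\eta,\eta^2),\qquad\eta^2=\frac{C\log(2N)}N\,E\max_i|b_i|^2.\tag{3.7}$$

Since $G_{ii}=|x_i|^4+p$, $\max|z_i|=O_P(n^{1/8})$ and $p\le Cn^{2/3}$, the diagonal entries of $\mathcal{TA}$ tend uniformly to $a$.

Let $G^0$ be the off-diagonal part of $G$, and put $\kappa=E\|G^0\|_{op}$. By (3.1), $EG_{11}^4\le Cp^8$ and $EG_{12}^8\le Cp^8$. Therefore

$$E\max_iG_{ii}\le Cn^{1/4}p^2,\qquad E\max_i\sum_{j\ne i}G_{ij}^2\le Cn^{5/4}p^2.$$

Averaging over all subsets $J$ of the indices shows that $\kappa\le4\max_JE\|G_{J,J^c}\|_{op}$. Given the observations outside $J$, the rows of $G_{J,J^c}$ are i.i.d. By (3.1), their second moment matrix has norm at most $C\|G_{J^c,J^c}\|_{op}$. Thus (3.7) gives

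$$\kappa^2\le C\{nE\|G\|_{op}+n^{5/4}p^2\log n\}\le C\{n\kappa+n^{5/4}p^2\log n\}.$$

It follows that $\kappa/(n\sqrt p)\le C\{p^{-1/2}+p^{1/2}n^{-3/8}\sqrt{\log n}\}\to0$. Finally, (3.2) follows from the identity $\langle\mathcal Ah,H\rangle=\sqrt{2p}\operatorname{ave}h_i(\mathcal TH)_i$. ∎

**PROOF OF LEMMA 3.2.** By (3.7), $\|M_{\mathbf 1}-I\|_{op}=o(1)$. For fixed $k$ and a bounded Lipschitz function $\psi$ on $\mathbb R^k$, we have

$$\operatorname{ave}f_i\psi(\theta_1^T\tilde x_i,\dots,\theta_k^T\tilde x_i)=Ef_1\psi(\theta_1^T\tilde x_1,\dots,\theta_k^T\tilde x_1)+o(1)\tag{3.8}$$

uniformly over unit vectors $\theta_j$, both for $f_i$ as in (c) and for $f_i\equiv1$. Indeed, moving the $\theta_j$ by $\eta$ changes the average and the expectation by at most $C\eta$. An $\eta$-net has $e^{O(p)}$ points, so Hoeffding's inequality and $p=o(n)$ give (3.8).

(a) The upper bound follows from $M_v\le BM_{\mathbf 1}$. For the lower bound, a linear combination of the components of $x_1$ with unit coefficient vector has density at most $\sqrt2$ times the supremum of the density of $X$ [Rudelson and Vershynin (2015)]. Hence $P(|\theta^T\tilde x_1|\le2\eta)\le C\sqrt\eta$ for unit $\theta$ and small $\eta$. Here we use the density bound if the first $p$ coordinates of $\theta$ have norm at least $\sqrt\eta$, and Chebyshev's inequality otherwise.

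By (3.8), for a small fixed $\eta$ and every $\theta$, at most a fraction $1/(4B)$ of the sample has $|\theta^T\tilde x_i|\le\eta$. Thus $\theta^TM_v\theta\ge\eta^2(\bar v-1/4)$.

(b) Suppose that $\theta_1,\dots,\theta_k$ are orthonormal eigenvectors of $M_v-I$ whose eigenvalues have the same sign and modulus above $\delta$. Put $P_i=\sum_j(\theta_j^T\tilde x_i)^2$. For fixed $k$,

$$k\delta\le B\operatorname{ave}|P_i-k|+o(1)=2B\operatorname{ave}(k-P_i)_++o(1)\le C\sqrt k+o(1),$$

by (3.8) and (3.1). This is impossible for $k>C^2/\delta^2$.

(c) Apply (3.8) to $\psi(r)=\min(r^2,T)$. Since $E(\theta^T\tilde x_1)^4\le C$ and $\theta^TM_{\mathbf 1}\theta=1+o(1)$, we get $\operatorname{ave}\{(\theta^T\tilde x_i)^2-T\}_+\le C/T+o(1)$. Consequently

$$\|M_v-EM_f\|_{op}\le T\|v-f\|+C/T+o(1)$$

for every fixed $T$. By sign and permutation symmetry, $EM_f$ is diagonal with entries $Ef_1|x_1|^2/p$ and $Ef_1$. Both tend to 1. ∎

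**PROOF OF PROPOSITION 3.1.** Put $F=M_v-I$. By (3.2), $\|F\|_F\le Cp^{1/4}$. The identity $M_v^{-1}=I-F+F^2M_v^{-1}$ gives

$$e(v)=(1-\bar v)z-(\mathcal{TA}-aI)v+\mathcal T(F^2M_v^{-1}).$$

By Lemma 3.2, $\|F^2\|_F^2\le C\delta^2\sqrt p+Ck_\delta$ for every $\delta>0$. Hence $\|F^2\|_F=o(p^{1/4})$, and (3.2) yields (3.3).

Next,

$$g(v)-g(v^\circ)=-\bar h\,\mathcal T(M_v^{-1}M_{v^\circ}^{-1})-\mathcal T\{M_v^{-1}(\mathcal Ah)M_{v^\circ}^{-1}\}.\tag{3.9}$$

The first term has norm at most $C|\bar h|$, because $\|M_v^{-1}M_{v^\circ}^{-1}-I\|_F\le Cp^{1/4}$. By (3.2), replacing the inverses in the second term by $I$ causes an error of at most $C(\|M_v-I\|_{op}+\|M_{v^\circ}-I\|_{op})\|h\|$. Lemma 3.1 now gives (3.4). ∎

## 4. Critical points with prescribed branches

Equation (3.5) says that $v_i\in\mathcal W(s_i)$, where $s=z+t\mathbf 1+e(v)$. To construct solutions, we decide in advance which element of $\mathcal W(s_i)$ each observation is to use.

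Let $w_\ell:\mathbb R\to[0,B]$ be finitely many Lipschitz functions, with derivatives continuous outside a finite set. Fix $t_0$, and let $\pi_\ell(s)$ be piecewise continuous probabilities summing to one. Given the data, draw independent labels $\ell_i$ with probabilities $\pi_\ell(z_i+t_0)$. Draw $\ell$ in the same way given $Z$. Consider the following system in $(s,t)$:

$$s=z+t\mathbf 1+e(v),\qquad v_i=w_{\ell_i}(s_i),\qquad\bar v+\sqrt{2/p}\,\operatorname{ave}r_{\ell_i}(s_i)=1.\tag{4.1}$$

Here $r_\ell(s)$ is $w_\ell(s)$ times the point of $[-K,K]$ nearest to $s-aw_\ell(s)$. This function is Lipschitz and bounded by $BK$, so the last equation implies $v\in\mathcal V$. If a solution has $v_i\in\mathcal W(s_i)$ for every $i$, then $y=s-av$ solves (3.5) and (3.6).

**PROPOSITION 4.1.** *Suppose that $Ew_\ell(Z+t_0)=1$ and $D:=Ew_\ell'(Z+t_0)\ne0$. If $\delta_p\to0$ sufficiently slowly, then with probability tending to one (4.1) has exactly one solution with $|t-t_0|\le\delta_p$. It satisfies $\|M_v-I\|_{op}=o(1)$. If $a>0$, it also satisfies*

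$$\max_i|s_i-z_i-t_0|=o(1).\tag{4.2}$$

**PROPOSITION 4.2.** *Consider a critical point with $\|M_v-I\|_{op}=o(1)$. Suppose that, for every choice of one-sided derivatives $\omega_i$ of $W$ at $y_i$,*

$$1+a\omega_i\ge C^{-1},\qquad\operatorname{ave}\frac{\omega_i}{1+a\omega_i}=D+o(1).$$

*For large $p$ it is a strict local minimum if $D>0$, and a saddlepoint if $D<0$.*

The uniform bound (4.2) is essential below the threshold. A mean square bound would allow a few observations to leave the range on which their assigned branch exists.

**PROOF OF PROPOSITION 4.1.** For fixed $t$, if $\|s-z-t\mathbf 1\|=o(1)$, the empirical law of $(s_i,\ell_i)$ tends weakly to that of $(Z+t,\ell)$. The convergence is uniform over such $s$, and we use it repeatedly.

*Existence.* Fix a small $\delta>0$, and let $\Pi$ be the projection onto the convex set $\mathcal V$. For $(v,t)\in[0,B]^n\times[t_0-\delta,t_0+\delta]$ put

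$$s=z+t\mathbf 1+e(\Pi v),\qquad\chi=\operatorname{ave}\{w_{\ell_i}(s_i)+\sqrt{2/p}\,r_{\ell_i}(s_i)\}-1.$$

Map $v_i$ to $w_{\ell_i}(s_i)$, and map $t$ to the point of the interval nearest to $t-\chi/D$. Brouwer's theorem gives a fixed point.

At the two endpoints of the interval, (3.3) gives $\chi=Ew_\ell(Z+t)-1+o(1)$. Hence $\chi/D$ has the sign of $t-t_0$ there. The fixed point therefore has $t$ in the interior and $\chi=0$. Then $\Pi v=v$, and (4.1) holds. Now let $\delta$ tend to zero slowly.

Every solution with $|t-t_0|\le\delta_p$ has $\|v-f\|=o(1)$, where $f_i=w_{\ell_i}(z_i+t_0)$. Lemma 3.2(c) then gives $\|M_v-I\|_{op}=o(1)$.

*Uniqueness and stability.* Let $\mathcal G$ be an event of probability tending to one on which all the preceding estimates hold. If $a>0$, include in $\mathcal G$ the condition $\max|z_i|=o(\sqrt p)$. We compare two such solutions $(s,t,v)$ and $(s^\circ,t^\circ,v^\circ)$ in two situations:

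- They belong to the same outcome in $\mathcal G$. Put $\iota=0$.
- We have $a>0$, and they belong to outcomes in $\mathcal G$ differing only in the pair $(x_i,\ell_i)$. Put $\iota=n^{-1/2}$.

The symbols $e$ and $M$ refer to the first outcome. Write $h=v-v^\circ$, $\Delta=t-t^\circ$ and $d_j=s_j-s_j^\circ-\Delta$, except that $d_i=0$ in the second situation.

Replacing $x_i$ changes $M_{v^\circ}$ by $O(p/n)$ in Frobenius norm. By (3.2), it changes the coordinates $j\ne i$ of $e(v^\circ)$ by $O(p^{3/4}/n)=O(n^{-1/2})$ in the norm $\|\cdot\|$. Thus (3.4) gives, in both situations,

$$\|d\|\le o(1)\|h\|+C|\bar h|+C\iota.$$

The last two equations of (4.1) give

$$\|h\|\le C(|\Delta|+\|d\|+\iota),\qquad|\bar h|\le Cp^{-1/2}(|\Delta|+\|d\|+\iota).$$

Hence $\|d\|\le o(1)|\Delta|+C\iota$. On the other hand,

$$\bar h=\Delta\int_0^1\operatorname{ave}w_{\ell_j}'(s_j^\circ+b\Delta)\,db+O(\|d\|+\iota)=\{D+o(1)\}\Delta+O(\|d\|+\iota).$$

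Since $D\ne0$, we conclude that

$$|\Delta|+\|d\|+\|h\|\le C\iota,\qquad|\bar h|\le Cp^{-1/2}\iota.$$

In the first situation this proves uniqueness. In the second, (3.4) yields

$$|e_i(v)-e_i(v^\circ)|\le\sqrt n\,\|e(v)-e(v^\circ)\|=o(1).\tag{4.3}$$

*The uniform bound.* Let $a>0$, and condition on all pairs except $(x_i,\ell_i)$. If no value of this pair gives an outcome in $\mathcal G$, there is nothing to bound. Otherwise fix one such value, and let $v^\circ$ be its weight vector. The matrix

$$R=\Big(\frac1n\sum_{j\ne i}v_j^\circ\tilde x_j\tilde x_j^T\Big)^{-1}$$

is now nonrandom, with $\|R-I\|_{op}=o(1)$ and $\|R-I\|_F\le Cp^{1/4}$.

On $\mathcal G$ we have $q:=\tilde x_i^TR\tilde x_i=p\{1+o(1)\}$. The Sherman–Morrison formula gives

$$\tilde x_i^TM_{v^\circ}^{-1}\tilde x_i=q-\frac{v_i^\circ q^2}{n+v_i^\circ q}=q-\sqrt{2p}\,\{av_i^\circ+o(1)\},$$

and also $\operatorname{tr}M_{v^\circ}^{-1}=\operatorname{tr}R+O(p/n)$. With (4.3), this shows that on $\mathcal G$

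$$e_i(v)=\langle R-I,\xi_i\rangle/\sqrt{2p}+o(1),$$

uniformly in $i$. By (3.1), the conditional probability that $|\langle R-I,\xi_i\rangle|>p^{0.45}$ is at most $Cp^{-1.6}$. Since $n=O(p^{1.5})$, a union bound proves (4.2). ∎

**PROOF OF PROPOSITION 4.2.** Put $\eta_i=\Sigma^{-1/2}(x_i-\mu)$. Perturb $\mu$ to $\mu+\Sigma^{1/2}b$, and $\Sigma^{-1}$ to $\Sigma^{-1/2}(I+A)\Sigma^{-1/2}$ with $A$ symmetric. Using (1.2), the increment of $L_n$ is $Q/4+o(\|A\|_F^2+|b|^2)$ as $(A,b)\to0$, where

$$Q=\|A\|_F^2+2\bar v|b|^2+\frac1{\sqrt{2p}}\operatorname{ave}\omega_i(\eta_i^TA\eta_i-2b^T\eta_i)^2.$$

The side of the derivative $\omega_i$ is given by the sign of the expression being squared.

Define the matrix $P$ by $P\tilde x_i=(\eta_i^T,\bar v^{-1/2})^T$. Then $PM_vP^T=I$, so all singular values of $P$ are $1+o(1)$. Put

$$H=\begin{pmatrix}A&-\sqrt{\bar v}\,b\\-\sqrt{\bar v}\,b^T&0\end{pmatrix},\qquad q=\mathcal T(P^THP),\qquad\tau=\frac{\operatorname{tr}(P^THP)}{\sqrt{2p}}.$$

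In this notation

$$Q/\sqrt{2p}=\|H\|_F^2/\sqrt{2p}+\operatorname{ave}\omega_i(q_i+\tau)^2.\tag{4.4}$$

Fix $a_1$ slightly larger than $a$. For $H\ne0$, (3.2) and minimization over each $q_i$ give

$$\frac Q{\sqrt{2p}}>\operatorname{ave}\Big\{\frac{q_i^2}{a_1}+\omega_i(q_i+\tau)^2\Big\}\ge\tau^2\operatorname{ave}\frac{\omega_i}{1+a_1\omega_i}.$$

If $D>0$, the last average is positive, and we have a strict local minimum. In either case, $Q>0$ in every direction with $\tau=0$.

Suppose that $D<0$. Take each $\omega_i$ to be the larger one-sided derivative, which can only increase (4.4), and put $h_i=-\omega_i/(1+a\omega_i)$. Choose $H$ so that $P^THP=\mathcal Ah+\lambda I$, with $\lambda$ determined by $\tau=1$. Since $\operatorname{tr}\mathcal Ah=O(\sqrt p)$, we have $\lambda=O(p^{-1/2})$. Lemma 3.1 gives $\|q-ah\|=o(1)$, and the right side of (4.4) becomes

$$\operatorname{ave}\{ah_i^2+\omega_i(1+ah_i)^2\}+o(1)=D+o(1).$$

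The corner entry of this $H$ need not vanish, but it is $O(p^{1/4})$. Deleting it decreases $\|H\|_F$ and changes every $q_i+\tau$ by $O(p^{-1/4})$. This leaves an admissible direction with $Q<0$. ∎

Now suppose that $a\Lambda>1$. By condition 2, $\Phi'$ is negative on one interval $(y_1,y_2)$ and positive outside its closure. Put $s_-=\Phi(y_2)$ and $s_+=\Phi(y_1)$. The three monotone pieces of $\Phi$, from left to right, give three branches of (2.1):

$$w_1\text{ on }(-\infty,s_+],\qquad w_2\text{ on }[s_-,s_+],\qquad w_3\text{ on }[s_-,\infty).$$

They satisfy $w_1>w_2>w_3$ on $(s_-,s_+)$ and $w_1(s_+)=w_2(s_+)$. On each branch, $w_\ell'=W'/(1+aW')$ at the corresponding $y$.

A *selection* consists of a compact interval $\mathcal I\subset(s_-,s_+)$ and piecewise continuous probabilities $\pi_1,\pi_2,\pi_3$, with $\pi_1=1$ to the left of $\mathcal I$ and $\pi_3=1$ to its right. Its entropy at $t_0$ is $\mathcal H=-E\log\pi_\ell(Z+t_0)$.

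**COROLLARY 4.1.** *Suppose that a selection satisfies $Ew_\ell(Z+t_0)=1$ and $D=Ew_\ell'(Z+t_0)\ne0$. Then, with probability tending to one, $L_n$ has at least $e^{n(\mathcal H-o(1))}$ critical points. If $\pi_2\equiv0$ and $D>0$, the same bound holds for strict local minima.*

**PROOF.** Enlarge $\mathcal I$ slightly within $(s_-,s_+)$. Continue $w_1$ as a constant to the right of the enlarged interval, $w_3$ as a constant to its left, and $w_2$ as a constant on each side. Proposition 4.1 applies to these Lipschitz functions.

By (4.2), no $s_i$ lies where its function was altered. The solution is therefore a critical point, with $y_i$ on the piece of $\Phi$ specified by $\ell_i$. Different label vectors give different critical points. If $\pi_2\equiv0$ and $D>0$, Proposition 4.2 shows that they are strict local minima.

By the law of large numbers, we may also require the label vector to have conditional probability at most $e^{-n(\mathcal H-o(1))}$ given the data. With probability tending to one over the data, the label vectors meeting all these requirements have total conditional probability at least $1/2$. This gives the bound. ∎

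**PROOF OF THEOREM 2.1.** For any solution of (3.5) and (3.6), put $s=\Phi(y)$. By (3.3), the empirical distribution function of the $s_i-t$ tends uniformly to that of $Z$. Hence, for every function $\psi$ of bounded variation,

$$\operatorname{ave}\psi(s_i)=E\psi(Z+t)+o(1),\tag{4.5}$$

uniformly over all solutions. The function $w_+$ is unimodal with compact support, since it is $W$ evaluated at the smallest solution of $\Phi(y)=s$. As $v_i\le w_+(s_i)$, every solution satisfies

$$m(t)\ge1-o(1).\tag{4.6}$$

This proves (a).

(b) Here $\mathcal W(s)=\{w_+(s)\}$, and $w_+$ is Lipschitz. Its derivative changes sign once, from positive to negative, at $s_0=\Phi(y_0)$. Therefore

$$\frac{m'(t)}{\phi(s_0-t)}=\int w_+'(s)\exp\Big\{\frac{2(s-s_0)t-s^2+s_0^2}{2\sigma^2}\Big\}\,ds$$

is strictly decreasing in $t$. Since $m(\pm\infty)=0$ and $m^*>1$, the equation $m=1$ has exactly two solutions, with $m'(t_-)>0>m'(t_+)$.

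By (4.5), every critical point has $m(t)=1+o(1)$, so $t$ is within $o(1)$ of $t_-$ or $t_+$. With the single function $w_+$, system (4.1) is equivalent to (3.5) and (3.6). Proposition 4.1 gives exactly one critical point near each of $t_\pm$, and Proposition 4.2 gives their types. The statement about the weights follows from (3.3).

(c) Take $\mathcal I=[\alpha_1,\alpha_2]$ with $\alpha_1<\alpha_2<s_+$, and $\pi_1=\pi_3=1/2$ on $\mathcal I$. Put $f=\pi_1w_1+\pi_3w_3$ and $F(t)=Ef(Z+t)$. The function $f$ agrees with $w_+$ outside $[\alpha_1,s_+]$. Thus $\max F>1$ if $\alpha_1$ is close enough to $s_+$.

Let $t_0$ be the smallest solution of $F=1$. Since $F(-\infty)=0$, we have $F'(t_0)\ge0$. The function $f$ has two downward jumps, so

$$F'(t_0)=D-\tfrac12\sum_{j=1}^2\{w_1(\alpha_j)-w_3(\alpha_j)\}\,\phi(\alpha_j-t_0).$$

Hence $D>0$. Corollary 4.1 applies with $\mathcal H=P(Z+t_0\in\mathcal I)\log2>0$. ∎

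## 5. The number of critical points under normality

Write

$$N_\beta(s)=\sum_{w\in\mathcal W(s)}e^{\beta(w-1)},\qquad\Psi(t,\beta)=E\log N_\beta(Z+t).$$

The upper bound in Theorem 2.2 is a calculation of Kac–Rice type which uses only the randomness of the lengths $|x_i|$. We restrict it to typical samples, so that rare samples with many solutions do not affect the expectation.

**PROOF OF THEOREM 2.2: UPPER BOUND.** Write $\tilde x_i=r_i\theta_i+\theta_0$, where $r_i=|x_i|$ and $\theta_0$ is the last coordinate vector. Condition on the directions $\theta_1,\dots,\theta_n$. The $z_i$ remain i.i.d., with the standardized chi-squared density $f_p$.

Fix $\delta>0$. Let $\mathcal Z$ be the set of $z$ for which the estimates of Section 3 and (4.5) hold and $\max|z_i|\le\log p$. The unconditional probability that $z\in\mathcal Z$ tends to one. On $\mathcal Z$, Stirling's formula gives $\log f_p(z_i)=\log\phi(z_i)+o(1)$ uniformly in $i$. We write $g(z,v)$ to show the dependence on the lengths.

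*Dependence on the lengths.* Take $z,z^\circ\in\mathcal Z$ and $v\in\mathcal V$, and mark quantities computed from $z^\circ$ by a circle. Then

$$g_i(z,v)-g_i(z^\circ,v)=(z_i-z_i^\circ)\Big\{\theta_i^TM_v^{-1}\theta_i+\frac{2\theta_i^TM_v^{-1}\theta_0}{r_i+r_i^\circ}\Big\}+\big[\mathcal T^\circ\{M_v^{-1}-(M_v^\circ)^{-1}\}\big]_i.$$

Each nonzero block of $M_v-M_v^\circ$ is the corresponding block of some $M_h$, with $h_i=v_i\{1-(r_i^\circ/r_i)^k\}$ and $k=1$ or $2$. Here $\|h\|\le Cp^{-1/2}\|z-z^\circ\|$ and $\|M_h\|_F\le C\sqrt p\,\|h\|$. Thus (3.2) gives

$$\|g(z,v)-g(z^\circ,v)-\operatorname{diag}(d_i)(z-z^\circ)\|\le Cp^{-1/4}\|z-z^\circ\|,\tag{5.1}$$

where $d_i=\theta_i^TM_v^{-1}\theta_i\ge C^{-1}$.

The same calculation for $z^\circ$ near $z$ shows that $\|\partial_zg-\operatorname{diag}(d_i)\|_{op}\le Cp^{-1/4}$. Also,
$$r_i^2d_i=\operatorname{tr}M_v^{-1}+\sqrt{2p}\,g_i+O(\sqrt p),$$
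with $\operatorname{tr}M_v^{-1}=p+O(p^{3/4})$ and $\|g\|\le C$. Hence $\operatorname{ave}|d_i-1|=o(1)$, and

$$|\det\partial_zg|\ge e^{-o(n)}.\tag{5.2}$$

*Coordinates for the solutions.* By (4.6), $t$ lies in a fixed compact interval. Choose a nondegenerate compact interval $J\subset(y_-,y_0)$ on which $\Phi<y_0$. Since $y\le\Phi(y)$ and $\Phi$ increases on $(-\infty,y_0)$, the relation $\Phi(y)\in\Phi(J)$ implies $y\in J$. By (4.5), every solution therefore has $y_j\in J$ for some $j$.

Fix $j$, and consider all solutions with $z\in\mathcal Z$ and $y_j\in J$. Let $\zeta\in\mathbb R^n$ be $y$ with its $j$th coordinate replaced by $t$, and let $\mathcal D_j$ be the set of resulting vectors $\zeta$.

Because $W'$ is bounded away from zero on $J$, (3.6) determines $y_j$ as a Lipschitz function of $\zeta$, with bounded partial derivatives. By (5.1) and (3.4), the equation

$$g(z,W(y))=y-t\mathbf 1\tag{5.3}$$

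then determines $z$ as a Lipschitz function $z(\zeta)$ on $\mathcal D_j$. The area formula for Lipschitz maps gives

$$E\{\mathcal N_n1_{\mathcal Z}\mid\theta_1,\dots,\theta_n\}\le\sum_{j=1}^n\int_{\mathcal D_j}|\det\partial_\zeta z|\prod_if_p(z_i(\zeta))\,d\zeta.\tag{5.4}$$

*The Jacobian.* At almost every point of $\mathcal D_j$ we may differentiate (5.3). This gives $(\partial_zg)(\partial_\zeta z)=U$, where $U$ differs from $I-(\partial_vg)\operatorname{diag}W'(y_i)$ by a matrix of rank at most two, and $\|U\|_{op}\le C\sqrt n$. By (3.9),

$$(\partial_vg)h=-\mathcal T\{M_v^{-1}(\bar hI+\mathcal Ah)M_v^{-1}\}.$$

Use Lemma 3.2(b) to write $M_v^{-1}=I+F_1+F_2$, where $\|F_1\|_{op}$ is a sufficiently small multiple of $\delta$ and $F_2$ has bounded rank. The terms containing $F_2$ or $\bar h$ define a linear map of $h$ of rank $O(p)$. Lemma 3.1 applies to the remaining term.

It follows that $U$ is the sum of $\operatorname{diag}\Phi'(y_i)$, a matrix of norm at most $\delta$, and a matrix of rank $k=O(p)$. Weyl's inequalities for singular values give

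$$|\det U|\le(C\sqrt n/\delta)^k\prod_i\{|\Phi'(y_i)|+\delta\}.$$

Since $p\log n=o(n)$, (5.2) yields

$$|\det\partial_\zeta z|\le e^{o(n)}\prod_i\{|\Phi'(y_i)|+\delta\}.\tag{5.5}$$

*Integration.* Fix $\beta$, and put $s=\Phi(y)$. On $\mathcal D_j$ we have $\|s-t\mathbf 1-z\|=o(1)$ and $\bar v=1+o(1)$. By (4.5), $\operatorname{ave}\log N_\beta(s_i)=\Psi(t,\beta)+o(1)$. Therefore

$$\prod_if_p(z_i)\le e^{n\Psi(t,\beta)+o(n)}\prod_i\frac{\phi(s_i-t)\,e^{\beta\{W(y_i)-1\}}}{N_\beta(s_i)}.\tag{5.6}$$

Changing variables on the three monotone pieces of $\Phi$ gives

$$\int\frac{\phi(\Phi(y)-t)\,e^{\beta\{W(y)-1\}}}{N_\beta(\Phi(y))}\,|\Phi'(y)|\,dy=\int\phi(s-t)\,ds=1.$$

Replacing $|\Phi'|$ by $|\Phi'|+\delta$ adds at most $C_\beta\delta$, because $|\Phi(y)-y|\le aB$.

Given $\epsilon>0$, compactness allows us to choose $\beta=\beta(t)$ from a finite set, not depending on $\delta$, so that $\Psi(t,\beta(t))\le\Xi+\epsilon$. Insert (5.5) and (5.6) in (5.4). Bound the $j$th factor by a constant and integrate over the other $y_i$ and over $t$. The result is at most $\exp[n\{\Xi+\epsilon+C_\epsilon\delta+o(1)\}]$. Markov's inequality proves the upper bound, on letting $\delta$ and then $\epsilon$ tend to zero. ∎

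**PROOF OF THEOREM 2.2: LOWER BOUND.** The upper bound and Theorem 2.1(c) show that $\Xi>0$. Take any $t_0$ with $\inf_\beta\Psi(t_0,\beta)>0$, and write $S=Z+t_0$.

If $Ew_+(S)\le1$, dominated convergence would give $\limsup_{\beta\to\infty}\Psi(t_0,\beta)\le0$. Hence $Ew_+(S)>1$, and similarly $E\min\mathcal W(S)<1$. The convex function $\Psi(t_0,\cdot)$ therefore tends to infinity in both directions.

For a compact interval $\mathcal I\subset(s_-,s_+)$, define $\Psi_{\mathcal I}(\beta)$ in the same way as $\Psi(t_0,\beta)$, but retain only $w_1$ to the left of $\mathcal I$ and only $w_3$ to its right. As $\mathcal I$ increases to $(s_-,s_+)$, these convex functions converge pointwise to $\Psi(t_0,\cdot)$. Their minima are thus eventually attained, and they converge to $\inf_\beta\Psi(t_0,\beta)$.

At a minimizing $\beta$, take the selection

$$\pi_\ell(s)=e^{\beta\{w_\ell(s)-1\}}/N_\beta(s),\qquad s\in\mathcal I.$$

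The equation $\Psi_{\mathcal I}'(\beta)=0$ says that $Ew_\ell(S)=1$. The entropy of this selection is then $\Psi_{\mathcal I}(\beta)$.

It remains to arrange that $D\ne0$. The positive function $w_1-w_2$ tends to zero at $s_+$, so it is not a multiple of an exponential on $(s_-,s_+)$. For large $\mathcal I$, it and its derivative are therefore linearly independent on $\mathcal I$. Choose a function $\psi$, continuous on $\mathcal I$ and zero elsewhere, with

$$E\{\psi(S)(w_1-w_2)(S)\}=0,\qquad E\{\psi(S)(w_1'-w_2')(S)\}\ne0.$$

If $D=0$, replace $\pi_1$ and $\pi_2$ by $\pi_1+\eta\psi$ and $\pi_2-\eta\psi$, with $\eta$ small. This preserves the mean, makes $D\ne0$, and changes the entropy arbitrarily little.

Corollary 4.1 now gives any rate below $\inf_\beta\Psi(t_0,\beta)$. Taking the supremum over $t_0$ completes the proof. ∎
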